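\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}

\def\e{\epsilon}
\def\emin{\epsilon_{\min}}
\def\pr{\mathbf{Pr}}
\def\E{\mathbf{E}}
\def\F{\mathcal F}
\def\one{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Near-optimal Media Streaming under an Interruption Constraint over Arbitrary Exogenous Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver streams a media file from a free server and may buy additional packets from a costly one. It wants to keep the probability of a playback interruption below $\e$ at the least expected cost. This problem has been solved for Brownian arrivals. We allow the arrivals, the playback and the receiver's side information to have any joint law, provided that the receiver's actions do not influence them and that all purchased packets have the same price.

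We show that the problem, although not convex, reduces to bipartite covering. We construct explicit policies, built from $K$ levels of nested forecasts, that minimize a given weighted sum of cost and interruption probability to within a factor $1+3/\sqrt K$, for finite or infinite files. Suppose that at most $N$ packets are offered for sale and that the channel can be simulated given its past. Then for every fixed $\eta>0$ a randomized algorithm, polynomial in $N$ and $1/\e$, achieves interruption probability $(1+\eta)\e$ at no more than $1+\eta$ times the optimal cost for $\e$. We also characterize an exactly optimal policy, which randomizes at most once.

Finally, we evaluate the trade-off in two models where the free server is on average faster than the playback. For Markov-modulated Poisson arrivals, a buffer threshold is optimal up to a channel-dependent constant factor, away from the ends of the non-degenerate range of $\e$. For fractional Brownian arrivals with long memory and exponentially small budgets, we find the exact interruption exponent and show that no policy based on time and buffer level alone attains it.
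\end{abstract}

\section{Introduction}\label{sec:intro}

A handheld device that plays a video often has two ways of fetching it. One network is free but erratic, and the other charges for what it delivers. Data bought early may turn out to be unnecessary. If the purchase is postponed, the costly link may be too slow to prevent a stall. The device must weigh these two risks throughout the session.

ParandehGheibi, Ozdaglar and M\'edard \cite{POM}, extending their work with Shakkottai \cite{PMOS}, gave this question a precise form. They measure the Quality of user Experience (QoE) by the initial buffer $D$ and the probability $\e$ that playback is ever interrupted, and they ask for the least expected cost $V(D,\e)$. For Poisson arrivals they analyze a ``risky'' policy that buys whenever the buffer is below a threshold. For Brownian arrivals they verify the optimality of such a policy through a Hamilton-Jacobi-Bellman equation. They leave more accurate channel models and randomized policies for future work.

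Wireless channels have memory, their parameters are unknown, and the receiver holds side information such as its signal strength and route. A dynamic program must then carry the receiver's entire belief about the future as its state. Moreover, the constraint concerns the whole sample path and is not convex. The goal of this work is to solve the problem without a model of the channel's dynamics. We assume only that the channel and the receiver's observations are \emph{exogenous}, meaning unaffected by its actions, and that each purchased packet has the same price.

We first show that every realization of the channel assigns a deadline to each purchase, and that choosing a policy amounts to a bipartite covering problem. A simple policy that balances the price of a packet against the risk of declining it comes within a factor of two of the least weighted sum of cost and interruption probability. Repeating a balancing step $K$ times, with a small relaxation between repetitions, reduces the factor to $1+3/\sqrt K$. Neither factor depends on the channel, the weights or the file length, which may be infinite.

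Our main result makes this construction algorithmic. Suppose that at most $N$ packets are offered for sale and that the future of the channel can be sampled given the observed past. For any attainable $\e$ we find, with high probability, a policy with
\begin{equation}\label{intro_main}
\textrm{interruption probability}\le(1+\eta)\,\e,\qquad \textrm{expected cost}\le(1+\eta)\,V(D,\e),
\end{equation}
using $(N/(\eta\e))^{O(1/\eta^2)}$ samples and arithmetic operations. The size of the channel's state space plays no role. The degree of the polynomial is large, so this establishes tractability and is not yet a practical algorithm.

We then characterize the optimum exactly. Each realization of the channel has a score, which does not depend on $\e$. An optimal policy protects the realizations of lowest score, and $V(D,\e)$ is an integral of the score's quantile function.

Finally, we ask when forecasts are needed at all. We take an infinite file and a free server that is on average faster than the playback. For Poisson arrivals modulated by a finite Markov chain, observed or hidden, we prove
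\begin{equation}\label{intro_plane}
D=\frac1{\alpha_1}\log\frac1\e+\Big(\frac1{\alpha_0}-\frac1{\alpha_1}\Big)\log\frac1{V(D,\e)}+O(1)
\end{equation}
away from the ends of the non-degenerate range of $\e$. Here $\alpha_0$ and $\alpha_1$ are the interruption exponents of the free server and of both servers together. The risky policy attains (\ref{intro_plane}) without observing the chain. For fractional Brownian arrivals with long memory the conclusion is reversed: under an exponentially small budget, every policy that looks only at the time and the buffer has a strictly suboptimal interruption exponent.

\subsection{Related Work}

Starvation probabilities of playback buffers are analyzed in \cite{Xu} and, for several links, in \cite{Combes}. Threshold policies for Markov streaming models with additive costs appear in \cite{Singh}. Whether a player should rely on its buffer or on throughput forecasts has been examined mainly by experiment \cite{Huang,Yin}.

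Control problems with a constraint on the probability of ever failing are usually solved by dynamic programming on an enlarged state space, where a mixture of two deterministic policies is known to suffice \cite{Schmid}. They have also been solved by integer programming on an explicit scenario tree \cite{ZKG}. The work grows with the number of states or scenarios, which here can be exponential in $N$ or infinite. Submodularity in static chance-constrained programs is studied in \cite{KKL}.

Generic simulation-based planning takes time exponential in the horizon \cite{KMN}. Chen and Goldberg \cite{CG} showed that for optimal stopping the depth of nested simulation need depend only on the accuracy. Cetin, Chen and Goldberg \cite{CCG}, and Zhang and Jaillet \cite{ZJ}, evaluate first-order methods recursively along the observed history, and we borrow this way of organizing the computation. The closest of these works is \cite{CCG}. It treats packing problems, including bipartite independent set in graphs of bounded degree, with an additive error proportional to the horizon. Our graph has unbounded degrees, and the optimal cost may be far below one packet, so such an error can exceed the optimum by any factor.

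Our factor-two policy adapts the dual-balancing idea of Levi \emph{et al.} \cite{LPRS,LRST} from inventory control with convex costs. The iterated policy uses the fact that projections onto convex sets do not increase the distance to a common point \cite{BB}. It is similar in spirit to the $O(1/\eta^2)$ rounds of maximal matching in \cite{ALT}. The exact characterization uses the selection problem of Rhys \cite{Rhys} and the nesting of parametric submodular minimizers \cite{Topkis,Fujishige}. Fractional Brownian storage models are due to Norros \cite{Norros}.

Section \ref{sec:model} sets up the model. Section \ref{sec:policies} presents the policies and the main result. Section \ref{sec:optimal} characterizes the optimum, and Section \ref{sec:buffer} treats the two specific models. Section \ref{sec:conclusion} lists open questions. The theorems are proved in the appendices.

\section{System Model and QoE Metrics}\label{sec:model}

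Fix the initial buffer $D$. Let $X_t$ be the buffer level at time $t$ if nothing is ever bought, that is, $D$ plus the free arrivals minus the scheduled playback. It may be any right-continuous process, and it may become negative. For a finite file we put $X_t=\infty$ from the scheduled end of playback on. As in \cite{POM}, network coding makes all packets interchangeable.

The costly server makes \emph{offers} at random times $t_1\le t_2\le\cdots$. Offer $n$ is one packet, delivered at time $t_n$ if the receiver accepts it. There are $N\le\infty$ offers, finitely many in any bounded interval. If their number is random, we pad the list with $t_n=\infty$. The receiver's information about the channel at offer $n$ is a $\sigma$-field $\F_n$, with $\F_n\subset\F_{n+1}$. We call an outcome of the underlying probability space a \emph{trace}. The following assumption is in force throughout.

\begin{assumption}\label{ass:exo}
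The process $X$, the times $t_n$ and the $\sigma$-fields $\F_n$ do not depend on the receiver's actions. Each accepted offer costs one unit.
\end{assumption}

\begin{definition}[Control Policy]
A \emph{deterministic policy} is a sequence of $\F_n$-measurable decisions $u_n\in\{0,1\}$, where $u_n=1$ means that offer $n$ is accepted. A general \emph{policy} may also use a private random seed that is independent of the trace.
\end{definition}

Under a policy $\pi$ the buffer level is $Q_t=X_t+\sum_{n:\,t_n\le t}u_n$. The interruption probability, the cost and the value function are
\[
p^\pi=\pr(Q_t\le0\textrm{ for some }t),\qquad J^\pi=\E\Big[\sum_nu_n\Big],\qquad V(D,\e)=\inf\{J^\pi:p^\pi\le\e\}.
\]

The Poisson model of \cite{POM}, with randomized policies allowed, is the case where the offers form an independent Poisson process of rate $R_c$. The expected usage time of the costly server is then $J^\pi/R_c$. Seeing the declined offers gives no advantage there, since the receiver could generate them from its seed. Assumption \ref{ass:exo} also covers hidden Markov channels, unknown rates with a prior, variable bit rate playback and imperfect predictions. It excludes a costly link with memory whose condition can be learned only by paying for it.

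Let $\sigma_k$ be the index of the $k$-th accepted offer, with $\sigma_k=\infty$ if there is none. Let $\tau_l=\inf\{t:X_t\le1-l\}$ be the time at which an $l$-th purchased packet is needed. Let $e_l$ be the number of offers made by time $\tau_l$, with $e_l=\infty$ if $\tau_l=\infty$. The \emph{deadline} of the $k$-th purchase is
\[
d_k=\inf_{l\ge k}\,(e_l-l+k).
\]
Deadlines depend only on the trace and satisfy $d_{k+1}\ge d_k+1$. They depend on the future, so the receiver need not know when one is passing.

\begin{lemma}\label{lem:deadline}
Playback is uninterrupted if and only if $\sigma_k\le d_k$ for all $k$. The least attainable interruption probability is $\emin=\pr(d_1\le0)$.
\end{lemma}
\begin{proof}
If $Q_t\le0$ and $l-1$ packets have been bought by time $t$, then $\tau_l\le t$ and $\sigma_l>e_l$. Conversely, $\sigma_l>e_l$ gives $Q_{\tau_l}\le0$ by right-continuity. So playback is uninterrupted exactly when $\sigma_l\le e_l$ for all $l$. The first claim follows because $d_l\le e_l$ and $\sigma_l\ge\sigma_k+l-k$ for $l\ge k$. If $d_1\le0$, every policy fails. If $d_1\ge1$, then $e_l\ge l$ for all $l$, and accepting every offer succeeds.
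\end{proof}

From now on we redefine $d_k=\infty$, for all $k$, on the event $\{d_1\le0\}$. A finite $d_k$ then lies between $k$ and $N$. We say that a policy \emph{misses} if $\sigma_k>d_k$ for some $k$. This has probability $q^\pi=p^\pi-\emin$.

\begin{lemma}\label{lem:first}
If $k$ is the least index with $\sigma_k>d_k$, then the policy has bought exactly $k-1$ packets before offer $d_k$, and it declines that offer.
\end{lemma}
\begin{proof}
With $\sigma_0=d_0=0$, we have $\sigma_{k-1}\le d_{k-1}<d_k<\sigma_k$.
\end{proof}

For a weight $\lambda>0$, define
\[
W(\lambda)=\inf_\pi\,(J^\pi+\lambda q^\pi).
\]
Conditioning on the seed shows that deterministic policies give the same infimum. A policy that minimizes $J^\pi+\lambda q^\pi$ within some factor also minimizes $J^\pi+\lambda p^\pi$ within that factor.

\section{Design and Analysis of Association Policies}\label{sec:policies}

We present three policies for the weighted objective and then return to the constraint $p^\pi\le\e$. The proofs are in Appendix \ref{app:policies}.

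\subsection{Balancing Policy}

Accepting an offer costs one unit. Declining it is charged $\lambda$ if this decision causes the first miss. Our first policy equalizes the two expected charges.

\begin{definition}\label{def:bal}
Suppose that $k-1$ packets have been bought before offer $n$. Let $\delta_n$ be the conditional probability, given $\F_n$ and the earlier coin tosses, of the event
\[
B_n=\{d_k=n,\textrm{ and }\sigma_l\le d_l\textrm{ for all }l<k\}.
\]
The \emph{balancing policy} tosses a new coin and accepts the offer with probability $\lambda\delta_n/(1+\lambda\delta_n)$.
\end{definition}

\begin{theorem}\label{thm:bal}
Under Assumption \ref{ass:exo}, the balancing policy $\pi$ satisfies $J^\pi=\lambda q^\pi\le W(\lambda)$. In particular, $J^\pi+\lambda q^\pi\le2W(\lambda)$.
\end{theorem}

This policy needs one forecast probability per offer. It takes no account of how the forecasts themselves will change, and our next policy does.

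\subsection{Iterated Balancing Policy}

Consider the traces that share a given history up to offer $n$. A deterministic policy has either bought $k$ packets by then or it has not. In the first case all these traces pay for a $k$-th packet. In the second case those with $d_k=n$ are lost. We thus have a vertex cover problem in a bipartite graph. One side consists of the pairs (trace, $k$), with weight $1$, and the other consists of the traces, with weight $\lambda$.

We build a fractional cover from random variables $x_1,x_2,\ldots$ and $z$ in $[0,1]$. The variable $x_k$ is the extent to which the trace pays for a $k$-th packet, and $z$ is the extent to which the trace is given up. These variables depend on the whole trace. The policy will use only the \emph{levels} $\theta^j_{n,k}$ defined next, which are $\F_n$-measurable.

\begin{definition}\label{def:iter}
Fix an integer $K\ge1$ and put $\beta=1/(4\sqrt K)$. Start with $z=0$ and $x_k=0$ for all $k$. For $j=1,\ldots,K$, perform the following two operations.
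\begin{enumerate}
\item \emph{Sweep.} Visit the pairs $(n,k)$ with $k\le n$ in lexicographic order. With the current values of $x_k$ and $z$, let
\begin{equation}\label{gh}
g(v)=(v-x_k)^+-\lambda\one\{d_k=n\}(1-v-z)^+,\qquad h(v)=\E[g(v)\mid\F_n].
\end{equation}
Let $\theta=\theta^j_{n,k}$ be the smallest zero of $h$ in $[0,1]$. Replace $x_k$ by $\max(x_k,\theta)$. On the event $\{d_k=n\}$, replace $z$ by $\max(z,1-\theta)$.
\item \emph{Relaxation.} Replace each $x_k$ by $(x_k-2\beta)^+$, and $z$ by $(z-2\beta)^+$.
\end{enumerate}
The \emph{iterated balancing policy} draws $j$ uniformly from $\{1,\ldots,K\}$ and, independently, $y$ uniformly from $(\beta,1-\beta)$. When it has bought $k-1$ packets, it accepts offer $n$ if and only if $\theta^j_{n,k}>y$.
\end{definition}

We compute $h$ from a regular conditional law of $(x_k,z,d_k)$. It is then continuous and nondecreasing, with $h(0)\le0\le h(1)$, so $\theta$ is well defined. The variables only increase during a sweep. If $N=\infty$, their limits are the result of the sweep.

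\begin{theorem}\label{thm:iter}
Under Assumption \ref{ass:exo}, for every $N\le\infty$, $\lambda>0$ and $K\ge1$, the iterated balancing policy $\pi$ satisfies
\[
J^\pi+\lambda q^\pi\le\Big(1+\frac3{\sqrt K}\Big)W(\lambda).
\]
\end{theorem}

At offer $n$, the earlier levels of the current sweep are already known. Each sweep therefore adds only one layer of conditional expectation over the future. The policy nests $K$ such layers, whereas backward induction nests $N$.

\subsection{Simulation-based Policy}

We now replace the conditional expectations by sample averages.

\begin{assumption}\label{ass:sim}
$N$ is finite, and $\F_n$ is generated by the first $n$ terms of a sequence of observations. Given $n\ge0$ observations and a random seed, a \emph{simulator} returns the complete sequence of observations and the deadlines, drawn from their conditional law.
\end{assumption}

We count a simulator call or an arithmetic operation on real numbers as one operation.

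\begin{definition}\label{def:sim}
Put $\gamma=1/(2K(2N+\lambda))$ and $M=\lceil4(1+\lambda)^2\gamma^{-4}\rceil$. Draw $M$ independent seeds for each step $(j,n,k)$ in advance, and use them for every history. The \emph{simulation-based policy} follows Definition \ref{def:iter} with one change. At step $(j,n,k)$ it uses these seeds to simulate $M$ traces given the first $n$ observations, and lets $\hat h(v)$ be the average of $g(v)$ over them. It takes $\theta^j_{n,k}$ to be the smallest $v\in[0,1]$ with $\hat h(v)\ge-\gamma$.
\end{definition}

\begin{theorem}\label{thm:sim}
Let Assumptions \ref{ass:exo} and \ref{ass:sim} hold, let $0<\eta\le1/2$, and take $K=\lceil25/\eta^2\rceil$. The simulation-based policy $\pi$ satisfies
\[
J^\pi+\lambda q^\pi\le(1+\eta)W(\lambda),
\]
and it can be run online with $((N+\lambda)/\eta)^{O(1/\eta^2)}$ operations.
\end{theorem}

There is no additive error, even when $W(\lambda)$ is much smaller than the sampling error of $\hat h$. The offset $\gamma$ is what makes this possible. A search over $\lambda$ now gives our main result.

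\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:exo} and \ref{ass:sim} hold. Let $0<\e\le1$ with $\e\ge\emin$, and let $0<\eta,\delta\le1/2$. There is an algorithm that, with probability at least $1-\delta$, outputs a policy $\pi$ with
\[
p^\pi\le(1+\eta)\,\e\qquad\textrm{and}\qquad J^\pi\le(1+\eta)\,V(D,\e).
\]
Finding the policy and running it take $(N/(\eta\e))^{O(1/\eta^2)}\log(1/\delta)$ operations.
\end{theorem}

If the constraint must hold exactly and $\e/(1+\eta)\ge\emin$, we may use $\e/(1+\eta)$ as the target. The cost is then at most $(1+\eta)V(D,\e/(1+\eta))$.

\section{Characterization of the Optimal Policy}\label{sec:optimal}

The covering formulation suggests choosing the set of traces to be protected first, and then buying only what they require.

\begin{definition}\label{def:protect}
For an event $A$, the \emph{protecting policy} $\pi^A$ acts as follows. When it has bought $k-1$ packets, it accepts offer $n$ if and only if $\pr(A\cap\{d_k=n\}\mid\F_n)>0$.
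\end{definition}

\begin{theorem}\label{thm:exact}
Under Assumption \ref{ass:exo}, for every $N\le\infty$ there is a function $\Lambda$ of the trace, with values in $[0,\infty]$ and quantile function $F_\Lambda^{-1}$, such that the following hold.

(a) $W(\lambda)=\E[\min(\Lambda,\lambda)]$ for all $\lambda>0$.

(b) For $\emin\le\e\le1$ and $q=\e-\emin$,
\begin{equation}\label{lorenz}
V(D,\e)=\int_0^{1-q}F_\Lambda^{-1}(s)\,ds.
\end{equation}

(c) Choose $\lambda\in[0,\infty]$ with $\pr(\Lambda>\lambda)\le q\le\pr(\Lambda\ge\lambda)$. The value (\ref{lorenz}) is attained by tossing one biased coin before playback and then following $\pi^{\{\Lambda<\lambda\}}$ or $\pi^{\{\Lambda\le\lambda\}}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:optimal}.
\end{proof}

One ranking of the traces thus serves all reliability targets, as the likelihood ratio does in the Neyman-Pearson lemma. Randomization is unnecessary unless $\Lambda$ has an atom in $(0,\infty)$. The score is defined implicitly, but by part (a) its law is determined by $W$, which Theorem \ref{thm:iter} approximates explicitly.

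\section{Comparison with Buffer-based Policies}\label{sec:buffer}

Call a policy \emph{buffer-based} if $u_n$ is a function of $n$, the buffer level just before offer $n$, and the private seed. An example is the risky policy $\pi^T$ of \cite{POM}, which buys when the buffer is below $T$. We now determine what such policies lose in two models with an infinite file and unit playback rate. The proofs are in Appendix \ref{app:buffer}.

\subsection{Finite-state Channels}

Let $S_t$ be an irreducible finite Markov chain with generator $\Gamma$. Given the chain, free packets and offers arrive as independent Poisson processes with rates $R_0(S_t)$ and $R_c(S_t)$. Put $R_1=R_0+R_c$. We assume that the stationary mean of $R_0$ exceeds $1$ and that of $R_c$ is positive. The receiver knows its buffer level, and at most the past of the chain and of both arrival processes. Two states give the Gilbert-Elliott channel.

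For $i\in\{0,1\}$, let $\kappa_i(r)$ be the Perron eigenvalue of $\Gamma+\mathrm{diag}\big(r+R_i(\cdot)(e^{-r}-1)\big)$. Let $\alpha_i$ be its unique positive zero. Then $\alpha_0<\alpha_1$.

\begin{theorem}\label{thm:markov}
In this model there is a constant $C_0$, depending only on $\Gamma$, $R_0$ and $R_c$, such that whenever $C_0e^{-\alpha_1D}\le\e\le e^{-\alpha_0D}/C_0$,
\[
\frac1{C_0}\big(\e\,e^{\alpha_1D}\big)^{-\frac{\alpha_0}{\alpha_1-\alpha_0}}\le V(D,\e)\le C_0\big(\e\,e^{\alpha_1D}\big)^{-\frac{\alpha_0}{\alpha_1-\alpha_0}}.
\]
The upper bound is met by a risky policy with interruption probability at most $\e$.
\end{theorem}

Taking logarithms gives (\ref{intro_plane}). In this range, knowing the state of the chain changes the optimal cost by at most a constant factor. For a single state, the upper bound is contained in Theorems 5 and 6 of \cite{POM}.

\subsection{A Fluid Model with Long Memory}

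Let $X_t=D+\mu t+B_t$, where $\mu>0$ and $B$ is a standard fractional Brownian motion with Hurst index $H\in(1/2,1)$. Offers arrive at the times $n/R_c$, and the receiver observes the past of $B$. The excluded value $H=1/2$ corresponds to the fluid model of \cite{POM}. For $0\le s\le t$, define $m,w\ge0$ and $b$ by
\begin{gather*}
m(s,t)^2=\mathrm{Var}\big(\E[B_t\mid B_u,\,0\le u\le s]\big),\qquad w(s,t)^2=t^{2H}-m(s,t)^2,\\
b(s,t)=1+\mu t+R_c(t-s).
\end{gather*}
Put $L=D^{2-2H}$ and $a_0=\min_{t>0}(1+\mu t)/t^H$.

\begin{theorem}\label{thm:fbm}
In this model, fix $a\in(0,a_0)$ and restrict attention to policies with $J^\pi\le e^{-a^2L/2}$.

(a) As $D\to\infty$, the least interruption probability is $\exp(-(\mathcal E(a)+o(1))L)$, where
\begin{equation}\label{exponent}
\mathcal E(a)=\frac{a^2}2+\frac12\min_{0\le s<t}\Big(\frac{b(s,t)-a\,m(s,t)}{w(s,t)}\Big)^2 .
\end{equation}

(b) There is $\Delta>0$ such that, for all large $D$, every buffer-based policy within this budget has $p^\pi\ge\exp(-(\mathcal E(a)-\Delta)L)$.
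\end{theorem}

With long memory, the shape of the past predicts further losses better than the buffer level does at any single time. A buffer-based policy cannot respond to those histories without also responding to much more frequent harmless ones.

\section{Conclusions and Future Work}\label{sec:conclusion}

For exogenous channels and a single packet price, minimizing cost under an interruption constraint is a covering problem. This determines the form of the optimal policy and yields explicit policies whose guarantees do not depend on the channel. With finitely many offers and a simulator, these policies run in polynomial time for each fixed accuracy. A buffer threshold is adequate up to a constant factor in the finite-state model, but it loses in the exponent in the fractional Brownian model.

We have not determined whether the running time in Theorem \ref{thm:main} can be made polynomial in $1/\eta$, or whether the slack in the interruption probability can be removed in polynomial time. Our arguments also do not cover time-varying prices, several costly servers with different prices, or a costly link that must be probed.

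\appendices

\section{Analysis of the Association Policies}\label{app:policies}

In this appendix $\pi^*$ is any deterministic policy of finite cost $J^*$, with purchase indices $\sigma^*_k$ and miss probability $q^*$. We put $W^*=J^*+\lambda q^*$. It suffices to prove Theorems \ref{thm:bal}--\ref{thm:sim} with $W^*$ in place of $W(\lambda)$.

\begin{proof}[Proof of Theorem \ref{thm:bal}]
Let $\mathcal G_n$ be generated by $\F_n$ and the coins tossed before offer $n$. By Definition \ref{def:bal},
\begin{equation}\label{balance}
\pr(u_n=1\mid\mathcal G_n)=\lambda\,\pr(B_n\cap\{u_n=0\}\mid\mathcal G_n).
\end{equation}
By Lemma \ref{lem:first}, $B_n\cap\{u_n=0\}$ is the event that the first missed deadline equals $n$. These events are disjoint, and summing (\ref{balance}) gives $J^\pi=\lambda q^\pi$.

Let $k_n-1$ be the number of packets bought before offer $n$, and let $E_n=\{\sigma^*_{k_n}>n\}\in\mathcal G_n$. The offers $n$ accepted outside $E_n$ have distinct values of $k_n$, each with $\sigma^*_{k_n}<\infty$. Their expected number is therefore at most $J^*$. By (\ref{balance}), the expected number of the other accepted offers is $\lambda\sum_n\pr(E_n\cap B_n\cap\{u_n=0\})$. These events are disjoint, and $\pi^*$ misses on each of them. Hence $J^\pi\le J^*+\lambda q^*$.
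\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iter}]
Let $x^j_k$ and $z^j$ be the values at the end of sweep $j$, and put
\[
C_j=\sum_k\E(x^j_k-\beta)^++\lambda\E(z^j-\beta)^+.
\]
Suppose that the policy draws $(j,y)$. If it buys a $k$-th packet at offer $n$, then $x_k^j\ge\theta^j_{n,k}>y$. If it misses, Lemma \ref{lem:first} gives a pair $(n,k)$ with $d_k=n$ and $\theta^j_{n,k}\le y$, so $z^j\ge1-y$. Averaging over $y$ and $j$ yields
\begin{equation}\label{rounding}
J^\pi+\lambda q^\pi\le\frac1{(1-2\beta)K}\sum_{j=1}^KC_j.
\end{equation}

Let $x_k^*=\one\{\sigma^*_k<\infty\}$, and let $z^*$ be the indicator that $\pi^*$ misses. We track the potential
\[
\Phi=\sum_k\E(x_k-x^*_k)^2+\lambda\E(z-z^*)^2,
\]
whose initial value is $W^*$.

Consider step $(n,k)$ of a sweep. The variable $\theta^*=\one\{\sigma_k^*\le n\}$ is $\F_n$-measurable. We have $x_k^*\ge\theta^*$ everywhere, and $z^*\ge1-\theta^*$ on $\{d_k=n\}$. For all real $a$, $v$ and $a^*$,
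\[
(\max(a,v)-a^*)^2-(a-a^*)^2\le2(v-a)^+(v-a^*).
\]
So $(x_k-x_k^*)^2$ increases by at most $2(\theta-x_k)^+(\theta-\theta^*)$. On $\{d_k=n\}$, the term $(z-z^*)^2$ increases by at most $2(1-\theta-z)^+(\theta^*-\theta)$. The change in $\Phi$ is therefore at most
\begin{equation}\label{step}
2\E[(\theta-\theta^*)g(\theta)]=2\E[(\theta-\theta^*)h(\theta)],
\end{equation}
where the equality holds because $\theta$ and $\theta^*$ are $\F_n$-measurable. Since $h(\theta)=0$, a sweep does not increase $\Phi$. For $N=\infty$ we pass to the limit by Fatou's lemma.

For the relaxation we use, for $a,a^*\ge0$,
\[
\big((a-2\beta)^+-a^*\big)^2+4\beta(a-\beta)^+\le(a-a^*)^2+4\beta a^*.
\]
This is an identity when $a\ge2\beta$. When $a<2\beta$, it follows from $2aa^*\le4\beta a^*$ and $4\beta(a-\beta)^+\le a^2$. Hence relaxation $j$ changes $\Phi$ by at most $4\beta(W^*-C_j)$. Since $\Phi$ stays nonnegative,
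\begin{equation}\label{total}
4\beta\sum_{j=1}^KC_j\le(1+4\beta K)W^*.
\end{equation}
With $\beta=1/(4\sqrt K)$, (\ref{rounding}) and (\ref{total}) give the factor $(2\sqrt K+2)/(2\sqrt K-1)\le1+3/\sqrt K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
Expectations now include the seeds. The bound (\ref{rounding}) and the relaxation estimate hold for any levels in $[0,1]$. Before a step, $x_k$ and $z$ are functions of the trace and the earlier seeds. Define $h$ by conditioning on $\F_n$ and those seeds. The seeds of the current step are independent of the trace and the earlier seeds, so (\ref{step}) remains valid. We must bound its right side.

Condition on $\F_n$ and the earlier seeds. Then $\hat h$ is an average of $M$ independent copies of $g$. Let $G=\sup_{v\in[0,1]}|\hat h(v)-h(v)|$. We have
\[
g(v)=\int_0^v\one\{x_k\le s\}\,ds-\lambda\int_0^{1-v}\one\{d_k=n,\ z\le s\}\,ds .
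\]
An average of $M$ independent indicators has standard deviation at most $1/(2\sqrt M)$, so $\E G\le(1+\lambda)/(2\sqrt M)$. Replacing one sample changes $G$ by at most $(1+\lambda)/M$. By the choice of $M$, the expectation of $G$ is thus at most $\gamma^2$, even if we also condition on any one of the samples.

Since $\hat h(\theta)\ge-\gamma$, we have $-\theta^*h(\theta)\le\theta^*(\gamma+G)$. This has conditional expectation at most $2\gamma\theta^*$.

Next let $f$ be the fraction of samples with $d_k=n$. If $\theta>0$, then $\hat h(\theta)=-\gamma$, so $\theta h(\theta)\le G$. In that case we also have $-\lambda f\le\hat h(0)<-\gamma$. Hence $\theta h(\theta)\le\lambda fG/\gamma$ in all cases. Write $f$ as an average of indicators, and in each term condition on the corresponding sample. This bounds the conditional expectation of $\theta h(\theta)$ by $\lambda\gamma\,\pr(d_k=n\mid\F_n)$. Altogether,
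\[
\E[(\theta-\theta^*)h(\theta)]\le2\gamma\,\pr(\sigma_k^*\le n)+\lambda\gamma\,\pr(d_k=n).
\]

Sum over $n$ and $k\le N$, using $\pr(d_k<\infty)\le\pr(\sigma_k^*<\infty)+q^*$. A sweep increases $\Phi$ by at most
\[
2\gamma\big(2NJ^*+\lambda J^*+\lambda Nq^*\big)\le2\gamma(2N+\lambda)W^*=W^*/K.
\]
So (\ref{total}) holds with $2+4\beta K$ in place of $1+4\beta K$. The resulting factor is
\[
\frac{2\sqrt K+4}{2\sqrt K-1}\le1+\frac5{\sqrt K}\le1+\eta .
\]

For the running time, let $T_j$ bound the work needed to compute the levels of the first $j$ sweeps on one trace. At step $(j,n,k)$, each sampled trace shares its first $n$ observations with the given one. It therefore has the same levels at all earlier steps of sweep $j$. Its values of $x_k$ and $z$ follow from these levels, its own deadlines, and its own levels in the first $j-1$ sweeps. The function $\hat h$ is piecewise linear with at most $2M$ breakpoints. Hence
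\[
T_j\le(N^2M+1)\,T_{j-1}+\mathrm{poly}(N,M,K),\qquad T_0=0,
\]
which gives $T_K=((N+\lambda)/\eta)^{O(1/\eta^2)}$. Step $(j,n,k)$ reads only the first $n$ observations of the given trace, so the receiver can perform it online.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\zeta=\eta/5$, $\rho=(1+\zeta)^2$ and $V=V(D,\e)$. Then $V\le N$. Let $\lambda_i=\zeta^2(1+\zeta)^{i-1}$ for $1\le i\le I$, where $I$ is the first index with $\lambda_I\ge N/(\zeta\e)$. Let $J_i$ and $p_i$ be the cost and interruption probability of the policy of Theorem \ref{thm:sim} with weight $\lambda_i$ and accuracy $\zeta$. Then
\begin{equation}\label{grid}
J_i+\lambda_ip_i\le(1+\zeta)(V+\lambda_i\e).
\end{equation}
Let $p_0$ be the interruption probability of the policy that never buys.

By simulating independent sessions, estimate $p_0,\ldots,p_I$ within $\zeta\e$ and $J_1,\ldots,J_I$ within $\zeta^2\e$. By Hoeffding's inequality, $O(N^2\zeta^{-4}\e^{-2}\log(I/\delta))$ sessions per policy make all the estimates this accurate with probability at least $1-\delta$. This is within the stated running time. Assume that they are accurate.

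If the estimate of $p_0$ is at most $(1+2\zeta)\e$, output the policy that never buys, which meets both requirements. Otherwise $p_0>(1+\zeta)\e$. A policy $\pi$ buys anything with probability at most $J^\pi$, so $p_0\le p^\pi+J^\pi$. It follows that $V\ge\zeta\e$.

In this case some mixture of the grid policies has $J\le\rho V$ and $p\le\rho\e$. Indeed, $\lambda_1\e\le\zeta V$ and $V\le\zeta\lambda_I\e$, so (\ref{grid}) gives $J_1\le\rho V$ and $p_I\le\rho\e$. Let $i\ge1$ be the first index with $p_i\le\rho\e$. If $i=1$, policy $1$ will do. Otherwise policies $i-1$ and $i$ both satisfy $J+\lambda_ip\le\rho(V+\lambda_i\e)$, and their mixture with $p=\rho\e$ has $J\le\rho V$.

Now output the mixture of least estimated cost among those whose estimated interruption probability is at most $(\rho+\zeta)\e$. Mixtures of two policies suffice for this minimization. The output has $p\le(\rho+2\zeta)\e$ and $J\le\rho V+2\zeta^2\e\le(\rho+2\zeta)V$. Finally, $\rho+2\zeta\le1+\eta$.
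\end{proof}

\section{Analysis of the Optimal Policy}\label{app:optimal}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Relations between events hold up to null sets. For an event $A$, put
\[
H_k(A)=\bigcup_n\big\{\pr(A\cap\{d_k=n\}\mid\F_n)>0\big\},\qquad c(A)=\sum_k\pr(H_k(A)),
\]
and $f_\lambda(A)=c(A)+\lambda\pr(A^c)$.

The policy $\pi^A$ buys a $k$-th packet only on $H_k(A)$, so it costs at most $c(A)$. The conditional probability of an event is positive on that event. So by Lemma \ref{lem:first}, $\pi^A$ does not miss on $A$. Conversely, suppose that a deterministic policy $\pi$ does not miss on $A$. Then $\{\sigma_k>n\}\in\F_n$ is disjoint from $A\cap\{d_k=n\}$. Hence $H_k(A)\subset\{\sigma_k<\infty\}$ and $c(A)\le J^\pi$. We conclude that $W(\lambda)=\inf_Af_\lambda(A)$.

The map $H_k$ commutes with countable unions. Therefore $c$ is monotone, is continuous along increasing sequences, and satisfies
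\begin{equation}\label{submod}
c(A\cup B)+c(A\cap B)\le c(A)+c(B).
\end{equation}
In particular, $f_\lambda(A\cup B)\le f_\lambda(A)+f_\lambda(B)-W(\lambda)$. Choose events $E_i$ with $f_\lambda(E_i)\le W(\lambda)+2^{-i}$. Then $f_\lambda(\bigcup_{j>i}E_j)\le W(\lambda)+2^{-i}$. By monotonicity of $c$, the event $\bigcap_i\bigcup_{j>i}E_j$ minimizes $f_\lambda$.

Fix a minimizer $A_r$ of $f_r$ for each rational $r>0$. For $r<r'$, (\ref{submod}) gives
\[
f_r(A_r\cap A_{r'})+f_{r'}(A_r\cup A_{r'})\le W(r)+W(r')-(r'-r)\,\pr(A_r\setminus A_{r'}).
\]
The left side is at least $W(r)+W(r')$, so $A_r\subset A_{r'}$. Define $\Lambda(\omega)=\inf\{r:\omega\in A_r\}$. Then $\{\Lambda<r\}\subset A_r\subset\{\Lambda\le r\}$.

The function $W$ is concave, satisfies $0\le W(\lambda)\le\lambda$, and has supergradient $\pr(A_r^c)$ at $r$. Hence $W'(\lambda)=\pr(\Lambda>\lambda)$ for almost every $\lambda$. Integrating proves (a).

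It follows that $c(A_r)=W(r)-r\,\pr(A_r^c)=\E[\Lambda\one_{A_r}]$. Taking monotone limits, we get $c(A)\le\E[\Lambda\one_A]$ for $A=\{\Lambda<\lambda\}$ and $A=\{\Lambda\le\lambda\}$. This includes $\lambda=\infty$, where the second event either equals the first or makes the right side infinite. Take $\lambda$ as in (c), and bias the coin so that the protected event has average probability $1-q$. The mixture is feasible, and its cost is at most the right side of (\ref{lorenz}). Conversely, every feasible policy satisfies
\[
J^\pi\ge\sup_{r>0}\big(W(r)-rq\big)=\sup_{r>0}\Big(\int_0^1\min(F_\Lambda^{-1}(s),r)\,ds-rq\Big)\ge\int_0^{1-q}F_\Lambda^{-1}(s)\,ds,
\]
where the last step follows by letting $r\to\lambda$. This proves (b) and (c).
\end{proof}

\section{Analysis of the Finite-state and Fluid Models}\label{app:buffer}

\begin{proof}[Proof of Theorem \ref{thm:markov}]
Below, $c$ and $C$ denote positive constants that depend only on the channel parameters. Let $\pi_0$ decline every offer and let $\pi_1$ accept every offer.

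We use the following facts about Markov additive processes \cite[Ch.~XI]{Asmussen}. The function $\kappa_i$ is convex, $\kappa_i(0)=0$, and $\kappa_i'(0)$ is one minus the stationary mean of $R_i$. If $\varphi_{i,r}>0$ is the right Perron eigenvector, then $e^{-rQ_t-t\kappa_i(r)}\varphi_{i,r}(S_t)$ is a martingale under $\pi_i$. Moreover $\kappa_i(r)\to\infty$ as $r\to\infty$, and $\kappa_1(r)<\kappa_0(r)$ for $r>0$. So the zeros $\alpha_0<\alpha_1$ exist and are unique.

The buffer has no downward jumps and tends to infinity. Optional stopping with $r=\alpha_i$ therefore gives, for every initial state and every $x\ge0$,
\begin{equation}\label{fall}
ce^{-\alpha_ix}\le\pr(\textrm{under $\pi_i$, the buffer ever falls $x$ below its initial level})\le Ce^{-\alpha_ix}.
\end{equation}

Fix $0\le T\le D$, and let $\nu$ be the first time that $X_t=T$. Any policy $\pi$ buys by time $\nu$ with probability at most $J^\pi$. If $\nu<\infty$ and it has not bought, then by (\ref{fall}) it is interrupted with conditional probability at least $ce^{-\alpha_1T}$. Hence
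\begin{equation}\label{converse}
ce^{-\alpha_0(D-T)}\le\pr(\nu<\infty)\le J^\pi+Ce^{\alpha_1T}p^\pi.
\end{equation}

The risky policy $\pi^T$ buys nothing before $\nu$. Condition on the history at $\nu<\infty$, and put $r=\alpha_0/2$. Since $\kappa_0(r)<0$,
\begin{equation}\label{occupation}
\E\int_\nu^\infty e^{-r(X_t-T)}\,dt\le C.
\end{equation}
Purchases occur only while $X_t\le Q_t<T$, so their conditional expected number is at most $C$. The process $e^{-\alpha_1Q_t}\varphi_{1,\alpha_1}(S_t)$ has zero drift while $Q_t<T$. While $Q_t\ge T$, its drift is at most
\[
Ce^{-\alpha_1Q_t}\le Ce^{-\alpha_1T}e^{-r(X_t-T)}.
\]
Dynkin's formula up to the interruption time, with (\ref{occupation}), bounds the conditional interruption probability by $Ce^{-\alpha_1T}$. Removing the conditioning, we obtain
\begin{equation}\label{risky}
J^{\pi^T}\le Ce^{-\alpha_0(D-T)},\qquad p^{\pi^T}\le Ce^{-\alpha_0(D-T)-\alpha_1T}.
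\end{equation}

Define $T_0$ by $e^{-\alpha_0(D-T_0)-\alpha_1T_0}=\e$. Then $e^{-\alpha_0(D-T_0)}=(\e\,e^{\alpha_1D})^{-\alpha_0/(\alpha_1-\alpha_0)}$. Let $x$ be a large constant. For $C_0$ large enough, the hypothesis on $\e$ gives $x\le T_0\le D-x$. With $T=T_0+x$, (\ref{risky}) gives $p^{\pi^T}\le Ce^{-(\alpha_1-\alpha_0)x}\e\le\e$, together with the upper bound on the cost. With $T=T_0-x$, (\ref{converse}) shows that every feasible policy has
\[
J^\pi\ge e^{-\alpha_0(D-T)}\big(c-Ce^{-(\alpha_1-\alpha_0)x}\big).
\]
This is the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fbm}]
We use three standard results.
\begin{enumerate}
\item One can write $B_t=\int_0^tK_H(t,u)\,dZ_u$ for a Brownian motion $Z$ that generates the same filtration as $B$, with $K_H(t,\cdot)$ positive and continuous on $(0,t)$ \cite[Sec.~5.1]{Nualart}. So $m(s,t)^2=\int_0^sK_H(t,u)^2du$. By self-similarity $m(s,t)=t^Hm(s/t,1)$, which is jointly continuous.
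\item The supremum of an almost surely bounded centered Gaussian process with variances at most $v$ exceeds $x$ with probability at most $\exp(-(1+o(1))x^2/(2v))$ as $x\to\infty$ \cite[Thm.~2.1.1]{AT}.
\item If $(Z_1,Z_2)$ are jointly normal with correlation in $[-\rho,\rho]$, and $f_1,f_2$ take values in $[0,1]$, then $\E[f_1(Z_1)f_2(Z_2)]\le(\E f_1(Z_1)\,\E f_2(Z_2))^{1/(1+\rho)}$. This is Nelson's hypercontractivity theorem \cite[Sec.~1.4]{Nualart} combined with H\"older's inequality.
\end{enumerate}

Measure time and buffer level in units of $D$. By self-similarity, the buffer without purchases becomes $1+\mu t-Y(t,t)$, where
\[
Y(s,t)=-L^{-1/2}\,\E[B_t\mid B_u,\,0\le u\le s].
\]
The variable $Y(s,t)$ is centered normal with variance $m^2/L$. The \emph{innovation} $Y(t,t)-Y(s,t)$ has variance $w^2/L$ and is independent of the past at time $s$. Accepting all offers in $[s,t]$ adds $R_c(t-s)+O(1/D)$ to the buffer. Since $m\le t^H\le b/a_0$,
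\begin{equation}\label{margin}
b-am\ge(1-a/a_0)\,b\ge1-a/a_0.
\end{equation}

\emph{The minimizer.} By (\ref{margin}), the ratio $(b-am)/w$ tends to infinity as $t\to0$, as $t\to\infty$ and as $s/t\to1$. So it attains its minimum $r>0$ at some pair $(s,t)$. The function $b(\cdot,t)-am(\cdot,t)-rw(\cdot,t)$ is nonnegative and vanishes at $s$. If $s$ were $0$, then for small $s'>0$ this function would be at most $-R_cs'-am(s',t)+rm(s',t)^2/t^H<0$. Hence $s>0$, and the derivative vanishes there. This gives $(rm/w-a)\,\partial_sm=R_c$, so $rm/w>a$. At this pair, put
\[
\psi(\xi)=\frac{\xi^2}2+\frac{(b-\xi m)^2}{2w^2}.
\]
Then $\psi(a)=\mathcal E(a)$ and $\psi'(a)=a-rm/w<0$.

\emph{Lower bound for all policies.} Keep this pair $(s,t)$. For $0<\xi<a_0$, let $A=\{Y(s,t)\ge\xi m\}$, which has probability $\exp(-(\xi^2/2+o(1))L)$. Suppose that
\begin{equation}\label{idle}
\pr(\textrm{a purchase is made by time }s\mid A)\le1/2 .
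\end{equation}
If $A$ occurs and nothing is bought by time $s$, an innovation of $b-\xi m+O(1/D)$ forces an interruption by time $t$. Therefore (\ref{idle}) implies
\begin{equation}\label{plower}
p^\pi\ge\exp(-(\psi(\xi)+o(1))L),
\end{equation}
uniformly over policies. For $\xi<a$ and large $D$, the budget implies (\ref{idle}). Letting $\xi\uparrow a$ gives the lower bound in (a).

\emph{Buffer-based policies.} For $0<u\le s$, the correlation of $B_u$ with $-Y(s,t)$ is $\mathrm{Cov}(B_u,B_t)/(u^Hm)$. It is positive and continuous in $u$. It tends to $0$ as $u\to0$, because $\mathrm{Cov}(B_u,B_t)=O(u)$. It never equals $1$. Otherwise $\mathrm{Cov}(B_v,B_t)$ would be a nonzero constant multiple of $\mathrm{Cov}(B_v,B_u)$ for all $v\le s$. This is impossible, since as $v\uparrow u$ the second derivative in $v$ is bounded for the first function and unbounded for the second. So these correlations are all at most some $\rho<1$.

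Choose $\xi\in(a,a_0)$ with $\rho\xi^2<a^2$ and $\psi(\xi)<\psi(a)$. For a buffer-based policy, let $A_n$ be the event that its rule for offer $n$ says to accept when applied to the buffer without purchases. On $A_n$ the policy buys at or before offer $n$, so $\pr(A_n)\le J^\pi$. Conversely, if its first purchase is at offer $n$, then $A_n$ occurs. For each of the $O(D)$ offers made by time $s$, the third result above gives
\[
\pr(A\cap A_n)\le\exp\Big(-\frac{(\xi^2+a^2)L}{2(1+\rho)}\Big).
\]
Since $a^2>\rho\xi^2$, the sum of these probabilities is $o(\pr(A))$. Thus (\ref{idle}) and (\ref{plower}) hold for this $\xi$, which proves (b).

\emph{Achievability.} Now let $s$ and $t$ vary. Fix a large $\bar t$, a number $a'\in(a,a_0)$, and $\delta>0$ with $2\delta<1-a'/a_0$. Let the \emph{grid} consist of $0$ and the $O(D)$ offer times in $[0,\bar t\,]$. Raise an alarm at the first grid time $s$ for which $Y(s,t)>a'm(s,t)$ for some grid time $t\ge s$. From the alarm on, accept every offer up to time $\bar t$. An alarm has probability $O(D^2)e^{-a'^2L/2}$, so the policy is within budget for large $D$.

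By the second result, applied to $-B_t/t$ for $t\ge\bar t$, an interruption after $\bar t$ has probability at most $\exp(-(\mu^2\bar t^{\,2-2H}/2+o(1))L)$. We choose $\bar t$ so that this is negligible. We may also assume that, between neighboring grid times, $L^{-1/2}B$ oscillates by at most $\delta$ and each $Y(\cdot,t)$ with $t$ in the grid changes by at most $\delta$. The variances involved are $o(1/L)$ uniformly, so the exceptions have probability smaller than any fixed exponential in $L$.

An interruption before $\bar t$ then yields a grid time $t$ at which the buffer is at most $\delta$. If there were no alarm before $t$, we would have $Y(t,t)\le a't^H+\delta$, and the buffer would be at least $1-a'/a_0-\delta>\delta$. So the alarm occurs at some $s<t$. There was none at the preceding grid time, so $Y(s,t)\le a'm(s,t)+\delta$. The buffer at time $t$ is at least $b(s,t)-Y(t,t)$. The innovation must therefore be at least $b-a'm-2\delta$, and it is independent of the event that the alarm occurs at $s$. Summing over $s$ and $t$ bounds the probability by
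\[
O(D^4)\exp\bigg(-\frac L2\Big[a'^2+\inf_{s<t}\Big(\frac{b-a'm-2\delta}{w}\Big)^2\Big]\bigg).
\]
By (\ref{margin}), $(b-a'm-2\delta)/(b-am)\to1$ uniformly as $a'\downarrow a$ and $\delta\downarrow0$. This completes the proof of (a).
\end{proof}

\begin{thebibliography}{99}

\bibitem{POM} A. ParandehGheibi, A. Ozdaglar and M. M\'edard, ``QoE-aware media streaming in technology and cost heterogeneous networks,'' arXiv:1203.3258, 2012.

\bibitem{PMOS} A. ParandehGheibi, M. M\'edard, A. Ozdaglar and S. Shakkottai, ``Access-network association policies for media streaming in heterogeneous environments,'' in \emph{Proc. IEEE CDC}, 2010, arXiv:1004.3523.

\bibitem{Xu} Y. Xu \emph{et al.}, ``Analysis of buffer starvation with application to objective QoE optimization of streaming services,'' arXiv:1108.0187, 2011.

\bibitem{Combes} R. Combes, H. Sidi and S.-E. Elayoubi, ``Multipath streaming: fundamental limits and efficient algorithms,'' arXiv:1602.07112, 2016.

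\bibitem{Singh} R. Singh and P. R. Kumar, ``Dynamic adaptive streaming using index-based learning algorithms,'' arXiv:1612.05864, 2016.

\bibitem{Huang} T.-Y. Huang, R. Johari, N. McKeown, M. Trunnell and M. Watson, ``Using the buffer to avoid rebuffers: evidence from a large video streaming service,'' arXiv:1401.2209, 2014.

\bibitem{Yin} X. Yin, A. Jindal, V. Sekar and B. Sinopoli, ``A control-theoretic approach for dynamic adaptive video streaming over HTTP,'' in \emph{Proc. ACM SIGCOMM}, 2015.

\bibitem{Schmid} N. Schmid, M. Fochesato, S. H. Q. Li, T. Sutter and J. Lygeros, ``Computing optimal joint chance constrained control policies,'' \emph{IEEE Trans. Automatic Control}, 2025.

\bibitem{ZKG} M. Zhang, S. K\"u\c{c}\"ukyavuz and S. Goel, ``A branch-and-cut method for dynamic decision making under joint chance constraints,'' \emph{Management Science}, vol.~60, pp.~1317--1333, 2014.

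\bibitem{KKL} F. K{\i}l{\i}n\c{c}-Karzan, S. K\"u\c{c}\"ukyavuz and D. Lee, ``Joint chance-constrained programs and the intersection of mixing sets through a submodularity lens,'' \emph{Mathematical Programming}, vol.~195, 2022.

\bibitem{KMN} M. Kearns, Y. Mansour and A. Y. Ng, ``A sparse sampling algorithm for near-optimal planning in large Markov decision processes,'' \emph{Machine Learning}, vol.~49, 2002.

\bibitem{CG} Y. Chen and D. A. Goldberg, ``Beating the curse of dimensionality in options pricing and optimal stopping,'' arXiv:1807.02227, 2018.

\bibitem{CCG} S. Cetin, Y. Chen and D. A. Goldberg, ``Online stochastic packing and combinatorial allocation with general correlations,'' arXiv:2508.13458, 2025.

\bibitem{ZJ} J. Zhang and P. Jaillet, ``Efficient online mirror descent stochastic approximation for multi-stage stochastic programming,'' arXiv:2506.15392, 2025.

\bibitem{LPRS} R. Levi, M. P\'al, R. O. Roundy and D. B. Shmoys, ``Approximation algorithms for stochastic inventory control models,'' \emph{Mathematics of Operations Research}, vol.~32, 2007.

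\bibitem{LRST} R. Levi, R. O. Roundy, D. B. Shmoys and V. A. Truong, ``Approximation algorithms for capacitated stochastic inventory control models,'' \emph{Operations Research}, vol.~56, 2008.

\bibitem{BB} H. H. Bauschke and J. M. Borwein, ``On projection algorithms for solving convex feasibility problems,'' \emph{SIAM Review}, vol.~38, 1996.

\bibitem{ALT} S. Assadi, S. C. Liu and R. E. Tarjan, ``An auction algorithm for bipartite matching in streaming and massively parallel computation models,'' in \emph{Proc. SIAM SOSA}, 2021.

\bibitem{Rhys} J. M. W. Rhys, ``A selection problem of shared fixed costs and network flows,'' \emph{Management Science}, vol.~17, 1970.

\bibitem{Topkis} D. M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Operations Research}, vol.~26, 1978.

\bibitem{Fujishige} S. Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Mathematics of Operations Research}, vol.~5, 1980.

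\bibitem{Norros} I. Norros, ``A storage model with self-similar input,'' \emph{Queueing Systems}, vol.~16, 1994.

\bibitem{Asmussen} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.

\bibitem{Nualart} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.

\bibitem{AT} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry}. Springer, 2007.

\end{thebibliography}

\end{document}
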